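# ON THE EXACT SOLVABILITY OF CONVEX QUADRATIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo and Zhang proved that a finite system of convex quadratic inequalities is solvable as soon as it is solvable up to arbitrarily small errors. We study how hard it is to decide solvability exactly. We show that a single such system, with coefficients written in binary, can simulate any computation of polynomial length that performs exact integer arithmetic and tests linear programs for feasibility at unit cost. The numbers in such a computation may have exponentially many digits. We also show that convex quadratic feasibility becomes no harder when its coefficients are given by arithmetic circuits. Linear feasibility with circuit coefficients reduces to deciding whether finitely many ellipsoids have a common point, and so do simple stochastic games, mean payoff games and parity games. For second-order cone and semidefinite feasibility, the same construction turns every polynomial-time Turing reduction into a many-one reduction. The hardness results are polynomial-time reductions, not unconditional lower bounds.

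**KEY WORDS:** Convex quadratic system, exact feasibility, arithmetic circuits, linear programming, stochastic games.

## 1 Introduction

This paper concerns the problem of deciding whether the system

$$\text{(CQ)}\qquad \tfrac12x^TQ_ix+q_i^Tx+c_i\le 0,\qquad i=1,\dots,m,$$

has a real solution. The matrices $Q_i$ are positive semidefinite, and all data are rational numbers written in binary.

The existence theory of (CQ) closely resembles that of linear inequalities. Luo and Zhang [17] showed that (CQ) is solvable whenever all its relaxations by positive right-hand sides are solvable. They deduced that affine images of the solution set are closed, and that convex quadratic objectives attain their finite infima on it. This extends the convex case of the Frank–Wolfe theorem [12]. Further extensions appear in [4, 16].

The computational question is less well understood. Linear programs and linearly constrained convex quadratic programs can be solved exactly in polynomial time [14, 15]. No such algorithm is known for (CQ), although it can be solved approximately in a given ball. A similar gap is discussed for convex polynomial objectives in [24].

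For semidefinite programming there is evidence of difficulty. Tarasov and Vyalyi [26] reduced to it the problem PosSLP, which asks whether an arithmetic circuit computes a positive integer [2]. Bodirsky, Loho and Skomra [9] reduced simple stochastic games to it. These constructions use conic constraints such as $xy\ge z^2$, $x,y\ge0$. That cone has a nonclosed projection, so by [17] it cannot be described by convex quadratic inequalities, even with auxiliary variables. One might therefore hope that (CQ) avoids these difficulties.

We show that it does not. Below, "reduces" means polynomial-time many-one reducibility on a Turing machine. Our findings are as follows.

(1) Convex quadratic feasibility with coefficients given by arithmetic circuits, in the form (2.1) below, reduces to (CQ). Circuit coefficients can likewise be removed from second-order cone and semidefinite systems (Theorem 1).

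(2) Linear feasibility with circuit coefficients reduces to deciding whether finitely many ellipsoids with binary data intersect (Theorem 2).

(3) Every language decided by polynomially many unit-cost arithmetic operations, comparisons and linear feasibility tests reduces to (CQ). The tests may depend on the outcomes of earlier tests. With second-order cone or semidefinite tests, the language reduces to one system of the corresponding kind (Theorem 3 and its corollaries).

(4) Simple stochastic games, mean payoff games and parity games reduce to the intersection problem for ellipsoids (Theorem 4).

To put these results in context, Smale's ninth problem [25] asks whether linear feasibility can be decided with polynomially many arithmetic operations, regardless of the size of the coefficients. By (2), an exact polynomial-time test for ellipsoids would decide, in ordinary polynomial time, all linear systems whose coefficients have short circuits. Results (2) and (4) strengthen those of [26] and [9] by replacing semidefinite systems with intersections of ellipsoids. Thus the difficulty persists where there is no weak infeasibility, no unattained infimum and no solution of doubly exponential norm.

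The construction has two steps. First, a family of ellipsoids with short coefficients is made to meet in exactly one point, whose coordinates are pairs $(z,z^2)$. Up to a common factor and a small error, the numbers $z$ are the values of a prescribed circuit. Second, the convex quadratic function $\frac12((Z+\xi)^2-Y)$ equals $z\xi+\frac12\xi^2$ when $(Z,Y)=(z,z^2)$. For very small $\xi$ it therefore multiplies an unknown by a computed constant.

Several supporting ideas have precedents. Arithmetic by Taylor expansion at a tiny scale is used for nonconvex constraints in [19]. Geometric weights on the gates of a circuit are used in [11]. The passage from games to linear programs with huge coefficients is due to [23, 1]. Our treatment of random moves adapts the folding idea of Ben-Tal and Nemirovski [5].

Section 2 defines circuit systems and gives them a margin. Section 3 constructs the ellipsoids. Section 4 removes circuit coefficients, Section 5 treats adaptive computations, and Section 6 treats games. Section 7 concludes the paper.

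We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Affine functions count as convex quadratic functions.

## 2 Systems with circuit coefficients

A *circuit* with inputs $b\in\{0,1\}^r$ is a list

$$a_0=1,\quad a_1=b_1,\ \dots,\ a_r=b_r,\quad a_{r+1},\ \dots,\ a_s,$$

in which each entry after $a_r$ is specified as the sum, difference or product of two earlier entries. The case $r=0$ is allowed. All entries are integers of absolute value at most $2^{2^s}$.

A *circuit system* has the form

$$a_{i0}+\sum_{j=1}^na_{ij}x_j\le0\quad(i=1,\dots,m),\qquad x_i^2\le x_j\quad((i,j)\in J),\qquad x\in K. \tag{2.1}$$

The $a_{ij}$ are designated entries of a circuit, and $K$ is a product of real lines, second-order cones and positive semidefinite cones. The system is *convex quadratic* if $K=\mathbb R^n$, and *linear* if in addition $J=\emptyset$. Any inequality $\|Cx\|^2+q^Tx+c\le0$ with circuit data takes the form (2.1) after new variables are introduced.

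An *ordinary system* consists of convex quadratic inequalities with binary rational data, possibly together with constraints placing subvectors in such cones. Without cone constraints it is an instance of (CQ).

We use the following consequence of effective quantifier elimination [3, Theorem 14.16] and the elementary bounds on roots of integer polynomials. Suppose that an interval is defined by an existential formula with $\nu$ quantified variables, using polynomials of degree at most two with integer coefficients of at most $L$ bits. Then each finite nonzero endpoint $\rho$ satisfies

$$\big|\log_2|\rho|\big|\le L\,2^{O(\nu)}. \tag{2.2}$$

Membership in $K$ has such a description with polynomially many variables. For a semidefinite block, use $X=VV^T$.

**Lemma 1** *From a circuit system $S$ one can compute in polynomial time a circuit system $S'$ with the same inputs, and an integer $k$ in unary, with the following properties. The system $S'$ has the same kinds of cones as $S$, it has $J=\emptyset$ if $S$ does, and its linear inequalities define a bounded set. If $n$ is its number of variables, then $B:=2^{2^k}\ge16(n+1)$. Put $\kappa=B^{-5}$. For every input:*

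*(a) If $S$ is feasible, then $S'$ has a solution with $\|x\|_\infty\le B$ at which each linear inequality and each inequality $x_i^2\le x_j$ has slack at least $1/B$.*

*(b) If $S$ is infeasible, then so is $S'$. This remains true if each $a_{ij}$ is changed by at most $\kappa$ and each inequality $x_i^2\le x_j$ is replaced by $x_i^2\le(1+\kappa)x_j$.*

**Proof:** Apply (2.2) to the set of radii of boxes that contain a solution. It gives $R=2^{2^{k_0}}\ge2$, with $k_0$ polynomially bounded, such that $S$ has a solution with $\|x\|_\infty\le R$ whenever it is feasible.

If $S$ is infeasible, the largest violation of its inequalities has a positive minimum on the compact set $K\cap\{\|x\|_\infty\le4R\}$. By (2.2) this minimum is at least $4/R'$, where $R'=2^{2^{k_1}}\ge R$ and $k_1$ is polynomially bounded. Neither $R$ nor $R'$ depends on the input, and both are obtained by repeated squaring.

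Introduce a variable $y_e$ for each $e=(i,j)\in J$. Let $S'$ consist of $x\in K$ and

$$R'\Big(a_{i0}+\sum_ja_{ij}x_j\Big)\le1,\qquad R'(y_e-x_j)\le2,\qquad x_i^2\le y_e,\qquad \|(x,y)\|_\infty\le2R.$$

Choose $k$ with $B\ge16(n+1)R'$. For (a), take a solution of $S$ with $\|x\|_\infty\le R$ and put $y_e=x_j+1/R'$.

For (b), suppose that $(x,y)$ solves a perturbed system, and let $M=\|(x,y)\|_\infty$. The perturbed box inequalities give $M\le2R+\kappa(n+1)\max(1,M)$, so $M\le4R$. The perturbation therefore changes each linear inequality at this point by at most $1/2$. Hence each linear inequality of $S$ is violated by at most $3/(2R')$, and

$$x_i^2\le y_e+4R\kappa\le x_j+\frac5{2R'}+\frac1{R'}.$$

All violations are below $4/R'$, a contradiction. **Q.E.D.**

## 3 Ellipsoids that evaluate a circuit

Let $\phi$ be the inverse of the increasing function $z\mapsto z+z^3$. Then

$$|\phi(s)|\le|s|,\qquad|\phi(s)-s|\le|s|^3,\qquad\phi(s)\ge s/2\quad(0\le s\le1). \tag{3.1}$$

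A *chain* of length $N$ with inputs $b\in\{0,1\}^r$ is a list of *nodes* $z_i=\phi(s_i)$, $i=1,\dots,N$. Put $\tau=8^{-N-1}$ and $b_0=1$. Each $s_i$ is specified either as $\tau b_j$, or as

$$\tfrac12(w\pm w'),\qquad w,w'\in\{0\}\cup\{z_j,\ z_j^2:\ j<i\}.$$

By induction, $|z_i|\le\tau$. We attach real variables $u=(Z_i,Y_i)_{i\le N}$ to the chain and write $u^*=(z_i,z_i^2)_{i\le N}$. The point $u^*$ depends on $b$. The reductions never compute it.

**Lemma 2** *Given a chain, one can construct in polynomial time $4N$ quadratic polynomials $P_l(b,u)$, strictly convex in $(b,u)$, with rational coefficients of $O(N)$ bits, such that the following holds. For every $b\in\{0,1\}^r$, all $P_l(b,u^*)$ vanish, and*

$$\max_lP_l(b,u)\ge4^{-N-3}\big(\|u-u^*\|+\|u-u^*\|^2\big)\qquad\text{for all }u. \tag{3.2}$$

**Proof:** Let $S_i$ be the affine function of $(b,u)$ obtained from $s_i$ by writing $Z_j$ for $z_j$ and $Y_j$ for $z_j^2$. Define

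$$G_i=Y_i^2+Z_i^2-S_iZ_i,\qquad E_i=Z_iY_i+Z_i-S_i,\qquad H_i=Z_i^2-Y_i,$$

$$G=\sum_{i=1}^N8^{N-i}G_i+8^N\sum_{j=1}^r(b_j^2-b_j).$$

The polynomials $P_l$ are $G\pm E_i/4$ and $G\pm H_i/4$. They vanish at $(b,u^*)$ for binary $b$.

*Convexity.* Let $\bar S_i$ be the linear part of $S_i$. The quadratic part of $G_i$ is at least $\frac12(Z_i^2+Y_i^2)-\bar S_i^2$, and

$$\bar S_i^2\le\|b\|^2+\sum_{j<i}(Z_j^2+Y_j^2).$$

Since $\sum_{i>j}8^{N-i}\le8^{N-j}/7$ and $\frac12-\frac17>\frac13$, the quadratic part of $G$ is at least $\frac13\|(b,u)\|^2$. The quadratic parts of $E_i/4$ and $H_i/4$ have absolute value at most $\frac14\|u\|^2$. Thus each $P_l$ is strictly convex.

*Quadratic growth.* Fix a binary $b$. Let $\Delta=u-u^*$, with components $\Delta Z_i,\Delta Y_i$. Put $\Delta S_i=S_i-s_i$ and $d_i^2=(\Delta Z_i)^2+(\Delta Y_i)^2$. Expanding and using $s_i=z_i+z_i^3$ gives

$$G_i-z_iE_i+z_i^2H_i=(\Delta Y_i)^2+(1+z_i^2)(\Delta Z_i)^2-z_i\Delta Z_i\Delta Y_i-\Delta S_i\Delta Z_i. \tag{3.3}$$

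The right side is at least $\frac12d_i^2-(\Delta S_i)^2$, and $(\Delta S_i)^2\le\sum_{j<i}d_j^2$. Let $e=\max_i\max(|E_i|,|H_i|)$. Summing (3.3) with weights $8^{N-i}$ yields

$$G\ge\tfrac13\|\Delta\|^2-2\tau e\sum_i8^{N-i}\ge\tfrac13\|\Delta\|^2-\tfrac18e.$$

With $\rho=e+\|\Delta\|^2$, it follows that

$$\max_lP_l=G+\tfrac14e\ge\tfrac18\rho. \tag{3.4}$$

*Linear growth.* We have

$$H_i=2z_i\Delta Z_i+(\Delta Z_i)^2-\Delta Y_i,\qquad E_i=(1+z_i^2)\Delta Z_i+z_i\Delta Y_i+\Delta Z_i\Delta Y_i-\Delta S_i.$$

Hence $m_i=\max(|\Delta Z_i|,|\Delta Y_i|)$ satisfies $m_i\le2\tau m_i+|\Delta S_i|+\rho$. This gives $m_i\le2(\rho+\max_{j<i}m_j)$, where an empty maximum is zero. By induction $m_i\le(2^{i+1}-2)\rho$, so $\|\Delta\|\le4^{N+1}\rho$. Together with $\|\Delta\|^2\le\rho$ and (3.4), this proves (3.2). **Q.E.D.**

The multipliers $z_i$ and $z_i^2$ in (3.3) need not have short binary descriptions. They occur only in the proof, because the constraints include both signs of $E_i$ and $H_i$.

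**Example 1.** Take $z_1=\phi(\tau)$ and $z_{i+1}=\phi(z_i^2)$, so that $0<z_N\le2^{-2^N}$. Consider the strictly convex inequalities

$$4^{N+3}P_l(u)+Z_N\le0,\qquad l=1,\dots,4N.$$

By (3.2), the largest left side is always at least $z_N$, with equality at $u^*$. The system is infeasible, but becomes feasible when relaxed by $2^{-2^N}$. Conversely, [17, Theorem 1] and (2.2) show that an infeasible instance of (CQ) in $n$ variables, with $L$-bit integer data, stays infeasible under a relaxation of size $2^{-L2^{O(n)}}$. The threshold in the theorem of Luo and Zhang is thus doubly exponentially small in the worst case, already for strictly convex constraints.

**Lemma 3** *Given a circuit $a_0,\dots,a_s$ and $k$ in unary, put $\kappa=2^{-5\cdot2^k}$. One can construct in polynomial time a chain with the same inputs and with designated nodes $\zeta_0,\dots,\zeta_s,\delta,\gamma$, for which there is a number $\theta$ satisfying, for every input,*

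$$|\zeta_j/\theta-a_j|\le\kappa,\qquad2^{-(3N+5)2^N}\le\theta\le1,\qquad0<\delta\le\kappa\theta,\qquad\gamma+\gamma^3=\delta^2.$$

*Here $N$ is the length of the chain.*

**Proof:** For $j=0,\dots,r$, start with $\phi(\tau b_j)$ and apply $z\mapsto\phi(z^2)$ a total of $h$ times, where $h$ is chosen below. Since $b_j$ is binary, the result is exactly $\theta_0b_j$, with a common factor $0<\theta_0\le2^{-2^h}$.

We process the remaining circuit entries in order. We maintain a scale $\theta\le\theta_0$ and, for all entries processed so far, nodes $\zeta_j$ with $|\zeta_j/\theta-a_j|\le e$. Initially $\theta=\theta_0$ and $e=0$. Let $A=2^{2^s}$. As long as $e\le1$, we have $|\zeta_j|\le2A\theta$.

*Case 1. The next entry is $a_i\pm a_j$.* Represent it by $\phi((\zeta_i\pm\zeta_j)/2)$. Replace every old representative $\zeta_l$ by $\phi(\zeta_l/2)$, and replace $\theta$ by $\theta/2$. By (3.1), the new error is at most $2e+16A^3\theta_0^2$.

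*Case 2. The next entry is $a_ia_j$.* Three nodes compute

$$\pi(\zeta,\zeta')=\phi\Big(\tfrac12\Big[\phi\big(\tfrac{\zeta+\zeta'}2\big)^2-\phi\big(\tfrac{\zeta-\zeta'}2\big)^2\Big]\Big).$$

By (3.1), $|\pi(\zeta,\zeta')-\zeta\zeta'/2|\le3\max(|\zeta|,|\zeta'|)^4$. Represent the new entry by $\pi(\zeta_i,\zeta_j)$. Replace every old representative $\zeta_l$ by $\pi(\zeta_l,\zeta_0)$, and replace $\theta$ by $\theta^2/2$. The new error is at most $(2A+1)e+96A^4\theta_0^2$.

In both cases the new error is at most $3Ae+96A^4\theta_0^2$. Choose a polynomially bounded $h$ so that

$$96A^4(3A)^s\theta_0^2\le\kappa,\qquad\theta_0\le\kappa/4.$$

Then $e\le\kappa$ throughout. This choice uses only $\tau\le1/2$, so it does not depend on $N$.

Finally append $\delta=\phi(\zeta_0^2)$ and $\gamma=\phi(\delta^2)$. Since $0<\zeta_0\le2\theta$, we have $0<\delta\le4\theta^2\le\kappa\theta$. The scale is obtained from $\phi(\tau)\ge\tau/2$ in at most $N$ steps, each replacing a number $t$ by at least $t^2/2$. Therefore $\theta\ge(\tau/4)^{2^N}$, which is the stated lower bound. **Q.E.D.**

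## 4 Removing the circuit coefficients

Let $S$ be a circuit system. Form $S'$ by Lemma 1 and write it as (2.1). Apply Lemma 3 to its circuit, and Lemma 2 to the resulting chain. Let $z_{ij}$ be the node representing $a_{ij}$, and let $Z_{ij},Y_{ij}$ be its variables. For new variables $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^n$, define

$$f_i(u,\xi_0,\xi)=\frac12\sum_{j=0}^n\big((Z_{ij}+\xi_j)^2-Y_{ij}\big).$$

This is a convex quadratic function with short rational coefficients, and

$$f_i(u^*,\xi_0,\xi)=\sum_{j=0}^nz_{ij}\xi_j+\frac12\sum_{j=0}^n\xi_j^2. \tag{4.1}$$

**Lemma 4** *(a) If $x$ is as in Lemma 1(a) and $0<t\le\kappa\theta$, then $f_i(u^*,t,tx)+\|tx\|^2\le0$ for all $i$.*

*(b) If $\xi_0>0$ and $f_i(u^*,\xi_0,\xi)\le0$ for all $i$, then $\xi/\xi_0$ satisfies the linear inequalities of $S'$ with coefficients changed by at most $\kappa$.*

**Proof:** In (a), the first sum in (4.1) is at most

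$$\theta t\big(-1/B+(n+1)B\kappa\big)\le-\theta t/(2B).$$

The remaining terms, including $\|tx\|^2$, total at most $\frac32(n+1)B^2t^2\le B^3\kappa\theta t\le\theta t/(2B)$.

For (b), discard the squares in (4.1) and divide by $\theta\xi_0$. **Q.E.D.**

**Theorem 1** *From a circuit system $S$ with inputs $b$ one can construct in polynomial time an ordinary system in $b$ and further variables, with the same kinds of cones. For each fixed $b\in\{0,1\}^r$, it is feasible if and only if $S$ is feasible for that input. In particular, feasibility of convex quadratic circuit systems reduces to (CQ).*

**Proof:** Write $(Z_\delta,Y_\delta)$ and $(Z_\gamma,Y_\gamma)$ for the variables of the nodes $\delta$ and $\gamma$. Impose

$$P_l(b,u)\le0\quad\text{for all }l,\qquad f_i(u,Y_\gamma,\xi)\le0\quad\text{for all }i,\qquad\xi\in K.$$

For each $(i,j)\in J$, introduce a separate variable $w$ and impose

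$$\pm\xi_i+\tfrac12\big((Z_\delta-w)^2-Y_\delta\big)\le0,\qquad w^2+\tfrac12\big((Z_\gamma-\xi_j)^2-Y_\gamma\big)\le0. \tag{4.2}$$

All these inequalities are jointly convex. For binary $b$, Lemma 2 shows that the constraints $P_l\le0$ say exactly that $u=u^*$. Then $Y_\gamma$ equals $t:=\gamma^2$, where $0<t\le\delta^4\le\kappa\theta$, and (4.2) becomes

$$|\xi_i|-\delta w+\tfrac12w^2\le0,\qquad w^2-\gamma\xi_j+\tfrac12\xi_j^2\le0. \tag{4.3}$$

Suppose that the new system is feasible, and put $x=\xi/t\in K$. From (4.3) we get $\xi_i^2\le\delta^2w^2\le\delta^2\gamma\xi_j$. Hence $x_j\ge0$ and

$$x_i^2\le(\delta^2/\gamma)x_j=(1+\gamma^2)x_j\le(1+\kappa)x_j.$$

Lemmas 4(b) and 1(b) now show that $S$ is feasible.

Conversely, let $S$ be feasible. Take $x$ from Lemma 1(a), and put $u=u^*$ and $\xi=tx\in K$. Lemma 4(a) gives $f_i\le0$. For $(i,j)\in J$ set

$$\hat w=\sqrt{x_j-1/(2B)},\qquad w=t\hat w/\delta.$$

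Since $\hat w^2-x_i^2\ge1/(2B)$ and $\hat w^2\le B$, we have $\hat w-|x_i|\ge1/(4B^2)$. Using $t\le\delta^4$ and $\gamma\le\delta^2$, the two left sides in (4.3) are at most

$$t\Big(-\frac1{4B^2}+\frac{\delta^2B}2\Big)\qquad\text{and}\qquad\gamma t\Big(-\frac1{2B}+\frac{\gamma B^2}2\Big).$$

Both are negative because $\gamma\le\delta^2\le\kappa$. **Q.E.D.**

A rational convex quadratic inequality can be rewritten with linear constraints and inequalities $x^2\le y$, by an $LDL^T$ factorization. Each such inequality is a second-order cone constraint, and also a semidefinite constraint. Thus Theorem 1 removes circuit coefficients within each of these two larger classes as well.

For linear systems, the linear term in (3.2) lets us make every constraint strictly convex.

**Theorem 2** *Feasibility of linear circuit systems reduces to deciding whether finitely many full-dimensional ellipsoids, given by binary rational data, have a common point.*

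**Proof:** Here $J=\emptyset$, $K=\mathbb R^n$, and there are no inputs. Abbreviate $f_i(u,Y_\gamma,\xi)$ to $f_i(u,\xi)$. Put $\Lambda=(n+1)^24^{N+3}$ and consider

$$f_i(u,\xi)+\|\xi\|^2+\Lambda P_l(u)\le0\qquad\text{for all }i,l. \tag{4.4}$$

Each left side is strictly convex in $(u,\xi)$. If $S$ is feasible, then $(u^*,\gamma^2x)$ satisfies (4.4) by Lemma 4(a).

Conversely, let $(u,\xi)$ satisfy (4.4), and put $\Delta=u-u^*$. At $(u^*,\xi)$, each of the $n+1$ summands of $f_i$ has a $u$-gradient of norm at most $1+\|\xi\|$. By convexity and (3.2),

$$\begin{aligned}
f_i(u^*,\xi)&\le f_i(u,\xi)+(n+1)(1+\|\xi\|)\|\Delta\|\\
&\le f_i(u,\xi)+\|\xi\|^2+(n+1)^2(\|\Delta\|+\|\Delta\|^2)\\
&\le f_i(u,\xi)+\|\xi\|^2+\Lambda\max_lP_l(u)\le0.
\end{aligned}$$

Lemmas 4(b) and 1(b) show that $S$ is feasible.

Each inequality in (4.4) defines a full-dimensional ellipsoid, a single rational point, or the empty set. Linear algebra distinguishes these cases in polynomial time. If either of the last two occurs, we decide (4.4) directly and output a fixed instance with the same answer. **Q.E.D.**

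## 5 Adaptive computations

We now let the answer to one feasibility problem enter the coefficients of the next. Lemma 2 requires exactly binary inputs, so an approximate answer would not suffice. The next lemma forces an exact value.

**Lemma 5** *From a circuit system $S$ with $J=\emptyset$ one can construct in polynomial time an ordinary system in $(b,\beta)$ and further variables, with the same kinds of cones, such that for every binary input $b$:*

*(a) it has a solution with $\beta=0$;*

*(b) if $S$ is feasible, it has a solution with $\beta=1$;*

*(c) if $S$ is infeasible, every solution has $\beta=0$.*

**Proof:** Use the notation of Section 4. The lower bound in Lemma 3 gives a polynomially bounded $h$ with $t:=2^{-2^h}\le\kappa\theta$. Impose

$$P_l(b,u)\le0,\qquad f_i(u,v_h,\xi)\le0,\qquad\xi\in K,\qquad v_0=\beta/2,\qquad v_{j-1}^2\le v_j\quad(1\le j\le h).$$

For (a), take $u=u^*$, $\xi=0$ and $v=0$. For (b), take $u=u^*$, $v_j=2^{-2^j}$ and $\xi=tx$, and apply Lemma 4(a). For (c), note that every solution has $u=u^*$. If $\beta\ne0$, then $v_h>0$, and Lemmas 4(b) and 1(b) show that $S$ is feasible. **Q.E.D.**

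An *adaptive sequence* is a list of circuit systems $S_1,\dots,S_{r+1}$, where $S_q$ has inputs $b_1,\dots,b_{q-1}$ and has $J=\emptyset$ for $q\le r$. Define successively $b_q^*=1$ if $S_q$ is feasible for the input $(b_1^*,\dots,b_{q-1}^*)$, and $b_q^*=0$ otherwise. The sequence *accepts* if $b_{r+1}^*=1$.

**Theorem 3** *From an adaptive sequence one can construct in polynomial time one ordinary system, with the same kinds of cones, that is feasible if and only if the sequence accepts. In particular, if $S_1,\dots,S_r$ are linear and $S_{r+1}$ is convex quadratic, the result is an instance of (CQ).*

**Proof:** For $q\le r$ we first construct a circuit system $S_q^*$ that is feasible exactly when $S_q$ is not. Write the system $S_q'$ of Lemma 1 as $Ax+a\le0$, $x\in K$. Let $S_q^*$ be

$$y\ge0,\qquad A^Ty\in K^*,\qquad a^Ty\ge1,$$

where $K^*$ is the dual cone. Second-order and semidefinite cones are self-dual. So, after variables are introduced for $A^Ty$, this is a circuit system with $J=\emptyset$ and the same kinds of cones.

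The two systems cannot both be feasible, since that would give $0\ge y^T(Ax+a)\ge1$. Suppose that $S_q'$ is infeasible, and let $\Pi=\{x:Ax+a\le0\}$. If $\Pi$ is empty, Farkas' lemma gives a solution of $S_q^*$. Otherwise $\Pi$ is compact and disjoint from $K$, so some $c\in K^*$ satisfies $\max_\Pi c^Tx<0$. Linear programming duality gives $y\ge0$ with $A^Ty=c$ and $a^Ty>0$. A multiple of $y$ solves $S_q^*$.

Now regard $b_1,\dots,b_r$ as real variables. For each $q\le r$, impose the system of Lemma 5 for $S_q$ with $\beta=b_q$, and the system of Lemma 5 for $S_q^*$ with $\beta=1-b_q$. Add the system of Theorem 1 for $S_{r+1}$. These blocks share only the variables $b$.

We claim that every solution has $b_q=b_q^*$ for all $q\le r$. Assume this for all indices below $q$, so that Lemma 5 applies at stage $q$. If $S_q$ is infeasible, it forces $b_q=0$. If $S_q$ is feasible, then $S_q^*$ is infeasible and forces $b_q=1$. This proves the claim.

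At $b=b^*$, all blocks with $q\le r$ are feasible by Lemma 5(a) and (b). The last block is feasible exactly when the sequence accepts. **Q.E.D.**

By a *unit-cost algorithm* we mean a machine in the sense of [8] that reads a binary string, has only the constants $0$ and $1$, and performs additions, subtractions, multiplications and comparisons in one step each. Rational arithmetic is included by storing numerators and denominators.

**Corollary 1** *Suppose that a language is decided in polynomially many steps by a unit-cost algorithm that may also, in one step, test the feasibility of any linear system it has computed. Then the language reduces to (CQ).*

**Proof:** A comparison $a\le0$ is the feasibility test for $a+0x\le0$. Unroll the algorithm into a circuit of polynomial size in the usual way [8]. A choice between values $a$ and $a'$ according to a bit $b$ is computed as $ba+(1-b)a'$. Pad all tests with zero rows and columns to a common size, and make one test, possibly unused, at every step. This gives an adaptive sequence of linear systems whose last member tests the output bit. Apply Theorem 3. **Q.E.D.**

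**Corollary 2** *Every language that is polynomial-time Turing reducible to exact semidefinite feasibility is many-one reducible to it. This remains true if the reduction is a unit-cost algorithm, whose queries may have exponentially long coefficients. The same statements hold for second-order cone feasibility.*

**Proof:** Repeat the preceding proof, padding all queries to a common cone of polynomial dimension. For semidefinite queries, use one large semidefinite block together with free variables. For second-order cone queries, use sufficiently many cones of sufficiently large dimension together with free variables. Linear equations set the unused coordinates to zero. Finally, rewrite the convex quadratic inequalities as cone constraints, as explained after Theorem 1. **Q.E.D.**

Related closure properties were known. Ramana [22] reduced semidefinite infeasibility to semidefinite feasibility. Meiburg [18] showed that strict and nonstrict feasibility are many-one equivalent, for both kinds of cones.

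## 6 Stochastic games

A *simple stochastic game* is played on a directed graph with $n$ vertices. Two vertices are sinks, labelled $0$ and $1$. Every other vertex has two successors and belongs to Max, to Min, or to chance, which chooses by a fair coin. Max maximizes, and Min minimizes, the probability of reaching sink $1$. The problem is to decide whether the value $v_s$ at a given vertex $s$ exceeds $1/2$.

We use the following facts from Condon [10]. The problem reduces to *stopping* games, in which a sink is reached with probability one under all strategies. In such a game both players have optimal positional strategies. The value at each non-sink is the maximum, minimum or average of the values at its successors, according to its owner. All values are rational with denominator at most $4^n$.

A *max-atom system* [6] is a finite set of inequalities $x_i\le\max(x_j,x_k)+c$ in real variables, with integers $c$ written in binary. The case $j=k$ is allowed.

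**Lemma 6** *The decision problem for simple stochastic games reduces to feasibility of max-atom systems.*

**Proof:** Assume that the game is stopping, and put $h=4n+2$. Introduce a variable $x_i$ for each vertex, and impose

$$x_1\le x_0+1,\qquad x_0\le x_s-\tfrac12-2^{-2n-1}. \tag{6.1}$$

Let $i$ have successors $j,k$. At a Max vertex impose $x_i\le\max(x_j,x_k)$. At a Min vertex impose $x_i\le\min(x_j,x_k)$. At a chance vertex put $U_0=x_j$ and $V_0=x_k$, introduce separate variables $U_l,V_l$ for $1\le l\le h$, and impose

$$U_{l+1}\le\max(U_l,V_l)-2^{-l-2},\qquad V_{l+1}\le\min(U_l,V_l)+2^{-l-2}\qquad(0\le l<h), \tag{6.2}$$

$$x_i\le\min(U_h,V_h)+2^{-h}. \tag{6.3}$$

An upper bound by a minimum is a pair of inequalities. After all variables and constants are multiplied by $2^{h+1}$, this is a max-atom system of polynomial size.

Suppose that $v_s>1/2$. The bound on denominators shows that $x=v$ satisfies (6.1). Define $U_l,V_l$ by equality in (6.2). Then $U_l+V_l$ is constant in $l$, and

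$$U_{l+1}-V_{l+1}=|U_l-V_l|-2^{-l-1}.$$

Since $|U_0-V_0|\le1$, induction gives $|U_l-V_l|\le2^{-l}$. Hence $\min(U_h,V_h)\ge(v_j+v_k)/2-2^{-h-1}$, and (6.3) holds.

Conversely, take any solution, and subtract a constant from all variables so that $x_0=0$. Adding the inequalities in (6.2) shows that $U_l+V_l$ is nonincreasing. Therefore, at each chance vertex,

$$x_i\le\tfrac12(x_j+x_k)+2^{-h}.$$

Let Max always move to a successor with the larger $x$-value, and let Min use an optimal positional strategy. In the resulting Markov chain, each move decreases $x$ in expectation by at most $2^{-h}$. From any vertex, a sink is reached within $n$ moves with probability at least $2^{-n}$, so the expected number of moves is at most $n2^n$. Sink $1$ is reached with probability at most $v_s$, and $x_1\le1$. Consequently

$$\tfrac12+2^{-2n-1}\le x_s\le v_s+n2^{n-h}<v_s+2^{-2n-1},$$

so $v_s>1/2$. **Q.E.D.**

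Step (6.2) is an analogue, for maxima and minima, of the folding used in [5] to approximate a disc. Max-atom systems are equivalent to mean payoff games (see [6, 20]), so the lemma also removes the chance moves from the game. We know no reference for this observation, and we make no claim of priority for it.

**Theorem 4** *The decision problems for simple stochastic games, mean payoff games with binary weights, and parity games reduce to deciding whether finitely many ellipsoids with binary rational data have a common point.*

**Proof:** Parity games reduce to mean payoff games [13], and these reduce to simple stochastic games [27]. By Lemma 6 and Theorem 2, it remains to reduce a max-atom system in $p$ variables to a linear circuit system. We use exponentiation, as in [23, 1].

Let $T=2^{p+1}$. Require $X_i\ge1$ for all $i$, and replace each atom by

$$X_i\le T^c(X_j+X_k). \tag{6.4}$$

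If $c<0$, multiply through by $T^{-c}$. Repeated squaring gives short circuits for all coefficients.

A solution of the max-atom system remains a solution when its coordinates are rounded down, and when a constant is added to them. We may therefore take it to be integral and nonnegative. Then $X_i=T^{x_i}$ solves the linear system.

Conversely, let $X$ solve the linear system and put $x_i=\log_TX_i$. Every atom then holds up to the error $1/(p+1)$. The fractional parts of the $x_i$ leave a gap of length at least $1/p$ on the circle $\mathbb R/\mathbb Z$. After adding a common constant, we may assume that they all lie in $[0,1-1/p]$. For each atom we obtain

$$x_i<\max(\lfloor x_j\rfloor,\lfloor x_k\rfloor)+c+1.$$

Thus the integers $\lfloor x_i\rfloor$ solve the max-atom system. **Q.E.D.**

## 7 Conclusions

Convex quadratic inequalities share the closedness and attainment properties of linear inequalities. Nevertheless, deciding them exactly is at least as hard as any polynomial-length computation with unit-cost arithmetic and linear feasibility tests. An exact polynomial-time test for the intersection of ellipsoids would already give polynomial-time algorithms for PosSLP, for linear feasibility with circuit coefficients, and for simple stochastic games. For comparison, the recently announced bound for mean payoff games is quasipolynomial [21].

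The reductions rely on exactness. Their instances can have doubly exponentially small margins, so they do not conflict with the efficiency of approximate algorithms. The point fixed in Lemma 2 is in general irrational; see [7] for related examples of irrational solutions.

We have not proved a converse to Theorem 2. Does (CQ) reduce to linear feasibility with circuit coefficients? Also, Lemma 5 uses homogeneity, which is why a general convex quadratic test may occur only at the end of a sequence that is reduced to (CQ). Does infeasibility of (CQ) reduce to feasibility of (CQ)?
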